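# On the limits of inheritance under strategic power

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a TU-game with strategies every strategy profile determines a TU-game, and the maxmin procedure, in pure strategies, turns this family into a single TU-game. The procedure is known to transmit superadditivity and monotonicity, but not balancedness or convexity. We determine how far the positive results can be extended. A property that is invariant under strategic equivalence is transmitted if and only if it is a conjunction of weak or strict superadditivity inequalities. We also classify the transmitted closed convex classes and describe the games that arise from an arbitrary class. With $n$ players, $n/\ln 2+O(1)$ strategies per player suffice to obtain all these games, whatever the class, and some class requires that many. For airport games the number required is $n-1$ or $n$. Obtaining every non-negative superadditive game from non-negative balanced games takes $n^{1-o(1)}$ strategies.

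## 1 Introduction

The idea of measuring a coalition by what it can guarantee goes back to von Neumann and Morgenstern (1944). They showed that the resulting TU-game is superadditive, and that every superadditive game arises from a strategic game in which each player names a coalition. Carpente et al. (2005) axiomatized this way of valuing coalitions. In the biform games of Brandenburger and Stuart (2007), a strategy profile determines a whole TU-game instead of a payoff vector. Fiestras-Janeiro et al. (2020) studied that model cooperatively, under the name of *TU-games with strategies*; see also Liu et al. (2023). They proved that the maxmin procedure transmits superadditivity and monotonicity, gave counterexamples for balancedness and convexity, and obtained conditions for balancedness in airport and simple games.

In this paper we ask which other properties are transmitted, and what is left of a property that is not. Two examples illustrate these questions.

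Three partners own one million euros, and partner 3 decides whether it goes to partner 1 or to partner 2. Either decision leads to an additive game. Every pair can guarantee the million and no single partner can guarantee a positive amount. So the maxmin procedure yields the majority game, whose core is empty. One binary choice has destroyed both convexity and balancedness.

Now suppose that each of five airlines names another one. Two airlines that name each other pool their fleets and can use the existing runway. Any other airline needs an extension costing one million. Each profile gives an airport game. A coalition of even size can avoid the extension, while one of odd size cannot make sure of it. Thus the grand coalition must pay one million, and no pair is willing to contribute. We will see that this cost game cannot arise from airport games unless every airline has at least four strategies.

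Our first main result says that the theorem on superadditivity is essentially the only one of its kind. Among the properties that are invariant under strategic equivalence, the transmitted ones are exactly the conjunctions of inequalities
$$v(T_1\cup\dots\cup T_k)\ge v(T_1)+\dots+v(T_k),$$
weak or strict, for disjoint coalitions $T_1,\dots,T_k$. No continuity, convexity or symmetry of the property is assumed.

Our second main result concerns the size of examples. If a property is not transmitted, two strategies per player are enough to show it. However, producing *all* the games that can arise from a class of $n$-player games takes $n/\ln 2+O(1)$ strategies per player in the worst case.

The closest earlier work, besides the above, is the representation of effectivity functions by game forms (Moulin 1983; Peleg 1998; Pauly 2002; Boros et al. 2010). Our starting point, Theorem 1, adapts that idea to outcomes that are TU-games. Those constructions do not give our bounds. Von Neumann and Morgenstern use $2^{n-1}$ strategies per player, and Boros et al. use a number linear in the size of the effectivity function, which can be exponential in $n$.

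Section 2 describes the games that arise from a given class. Section 3 classifies transmitted properties, and Section 4 deals with the number of strategies. Section 5 treats airport games and non-negative balanced games, and Section 6 concludes. The two longest proofs are in the Appendix.

## 2 TU-games with strategies

Let $N=\{1,\dots,n\}$ with $n\ge2$. Let $G(N)$ be the space of TU-games, that is, of functions $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. A vector $a\in\mathbb R^N$ is identified with the additive game $a(S)=\sum_{i\in S}a_i$. A game $v$ is *balanced* if its core $\{a: a\ge v,\ a(N)=v(N)\}$ is non-empty.

A *TU-game with strategies* is a pair $(X,V)$, where $X=\prod_{i\in N}X_i$ is a product of non-empty finite sets and $V:X\to G(N)$. Writing $X_S=\prod_{i\in S}X_i$, the *maxmin procedure* is
$$\psi(X,V)(S)=\max_{x_S\in X_S}\ \min_{x_{N\setminus S}\in X_{N\setminus S}}V(x_S,x_{N\setminus S})(S).$$
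We identify a property with the *class* $\mathcal C\subset G(N)$ of games that satisfy it. Classes are assumed non-empty.

**Definition 1.** A *representation* of $v$ over $\mathcal C$ is a pair $(X,V)$ with $\psi(X,V)=v$ and $V(x)\in\mathcal C$ for all $x$. Its *size* is $\max_i|X_i|$. We denote by $\psi(\mathcal C)$ the set of games with a representation over $\mathcal C$, and by $\psi_m(\mathcal C)$ the set of those with one of size at most $m$. The class $\mathcal C$ is *transmitted* if $\psi(\mathcal C)=\mathcal C$.

The inclusion $\mathcal C=\psi_1(\mathcal C)\subset\psi(\mathcal C)$ always holds.

**Definition 2.** A *test* is a pair $(S,P)$, where $S$ is a non-empty coalition and $P$ is a possibly empty family of pairwise disjoint non-empty subsets of $S$. A game $w$ *matches* $v$ at $(S,P)$ if
$$w(T)\ge v(T)\ \text{ for all }T\in P,\qquad w(S)\le v(S),\qquad w(N)\le v(N).\tag{1}$$

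The next notion isolates the part of a representation that depends on neither $v$ nor $\mathcal C$.

**Definition 3.** A *scheme* on $X$ assigns a test $(S(x),P(x))$ to every $x\in X$ so that:

- (a) every non-empty $T$ has some $x_T$ such that $T\in P(x_T,x_{N\setminus T})$ for all $x_{N\setminus T}$;
- (b) for every non-empty $S\ne N$ and every $x_S$, there is $x_{N\setminus S}$ with $S(x_S,x_{N\setminus S})=S$.

**Lemma 1.** *Take a scheme on $X$, a game $v$ and $\varepsilon\ge0$. For every test, let $w_{S,P}$ satisfy each inequality in (1) up to an error of $\varepsilon$. If $V(x)=w_{S(x),P(x)}$, then $|\psi(X,V)(U)-v(U)|\le\varepsilon$ for all $U\subset N$.*

*Proof.* Let $U\neq\emptyset$. By (a), $\psi(X,V)(U)\ge v(U)-\varepsilon$. The inequality $\psi(X,V)(U)\le v(U)+\varepsilon$ follows from (b) if $U\ne N$, and from the last inequality in (1) if $U=N$. ∎

We build schemes by letting players point at each other. Given $y\in(N\cup\{0\})^N$, draw an arrow from $i$ to $y_i$ whenever $y_i\ne0$. Let $\operatorname{Cyc}(y)$ be the family of vertex sets of the directed cycles, loops included. These sets are pairwise disjoint, since at most one arrow leaves each player.

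**Theorem 1.** *For any class $\mathcal C$, a game $v$ belongs to $\psi(\mathcal C)$ if and only if at every test it is matched by some game of $\mathcal C$.*

*Proof.* Let $(X,V)$ represent $v$ over $\mathcal C$, and take a test $(S,P)$. Let each $T\in P$ play a maxmin strategy, and fix the strategies of the other members of $S$ arbitrarily. Let $N\setminus S$ reply so as to minimize the worth of $S$. At the resulting profile $x$, the game $V(x)$ satisfies the first two conditions in (1). It satisfies the third because $v(N)=\max_{x'} V(x')(N)$.

For the converse, by Lemma 1 with $\varepsilon=0$, it is enough to exhibit a scheme. Label the non-empty coalitions by the elements of $\mathbb Z_q$, where $q=2^n-1$. Player $i$ chooses $(y_i,z_i)\in(N\cup\{0\})\times\mathbb Z_q$. Put $P(x)=\operatorname{Cyc}(y)$. Let $S(x)$ be the coalition labelled $\sum_iz_i$ if it contains every member of $P(x)$, and let $S(x)=N$ otherwise. For (a), the members of $T$ point around a cycle. For (b), the players outside $S$ choose $y_i=0$ and one of them adjusts the sum. ∎

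**Example 1.** Let $\mathcal C$ be the class of simple games with a veto player. Let $v$ be a proper simple game, that is, one without two disjoint winning coalitions. In any test, at most one $T\in P$ is winning. The unanimity game of that coalition, or of $N$ if there is none, matches $v$. Hence every proper simple game belongs to $\psi(\mathcal C)$.

## 3 Inheritance of properties

A class is *invariant* (under strategic equivalence) if it contains $\lambda w+a$ whenever it contains $w$, for all $\lambda>0$ and all additive $a$. Superadditivity, convexity, balancedness and total balancedness are invariant, and so is having the Shapley value in the core.

A *split* of a coalition $S$ is a partition $P$ of $S$ into at least two non-empty blocks. Its *gain* is
$$g_P(v)=v(S)-\sum_{T\in P}v(T).$$
We call $g_P(v)\ge0$ and $g_P(v)>0$ the weak and strict *superadditivity inequalities*.

**Theorem 2.** *If $\mathcal C$ is invariant, then $\psi(\mathcal C)$ consists of the games that satisfy every weak or strict superadditivity inequality valid throughout $\mathcal C$. Consequently, an invariant class is transmitted if and only if it is the solution set of a system of such inequalities.*

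*Proof.* Let $v\in\psi(\mathcal C)$ and let $P$ be a split of $S$. By Theorem 1, some $w\in\mathcal C$ matches $v$ at $(S,P)$, and then $g_P(v)\ge g_P(w)$. Thus $v$ satisfies every superadditivity inequality valid throughout $\mathcal C$.

Conversely, suppose that $v$ satisfies all these inequalities. We first check that for every split $P$ there is $w\in\mathcal C$ with
$$g_P(w)\le g_P(v).\tag{2}$$
If $g_P$ is negative at some game of $\mathcal C$, take a large multiple of that game. If its minimum over $\mathcal C$ is attained and equals zero, then $g_P(v)\ge0$ and a minimizer will do. Otherwise $g_P$ is positive throughout $\mathcal C$, so $g_P(v)>0$, and a small multiple of any game of $\mathcal C$ will do.

Now take a test $(S,P)$. If $P$ is a split of $S$, choose $w$ as in (2); otherwise choose any $w\in\mathcal C$. We define an additive game $a$ in three steps.

1. Choose $a$ on each $T\in P$ so that $(w+a)(T)=v(T)$.
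2. If $P$ covers $S$, then $(w+a)(S)\le v(S)$ already holds. Indeed, either $P=\{S\}$ or (2) applies, and adding $a$ does not change gains. If $P$ does not cover $S$, obtain this inequality by taking $a$ sufficiently negative on the uncovered members of $S$.
3. If $S\ne N$, take $a$ so negative outside $S$ that $(w+a)(N)\le v(N)$.

Then $w+a\in\mathcal C$ matches $v$ at $(S,P)$. Theorem 1 gives $v\in\psi(\mathcal C)$. The last assertion follows from the first. ∎

In particular, for each $n$ only finitely many invariant properties are transmitted. When $\mathcal C$ is the class of additive games, Theorem 2 returns the classical description of characteristic functions as the superadditive games. The convex games and the totally balanced games have that same image. The next result says what is left of balancedness. Recall that $v$ is *cohesive* if $g_P(v)\ge0$ for every split $P$ of $N$.

**Corollary 1.** *If $\mathcal C$ is the class of balanced games, or the class of games whose Shapley value lies in the core, then $\psi(\mathcal C)$ is the class of cohesive games.*

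*Proof.* Both classes are invariant and consist of cohesive games. Both contain the zero game, so no strict inequality is valid. Let $P$ be a split of $S\ne N$. Let $w$ equal $-1$ on coalitions of size $|S|$ and $0$ elsewhere. Its Shapley value is the zero vector, which is in its core, and $g_P(w)=-1$. Now apply Theorem 2. ∎

Monotonicity is not invariant. It is covered by the following classification, which replaces invariance with closedness and convexity of $\mathcal C$ as a subset of $G(N)$.

**Theorem 3.** *A closed convex class is transmitted if and only if it is the solution set of a family of inequalities of the form*
$$\sum_{T\in P}\alpha_T\,v(T)\le\beta\,v(S)+\beta'\,v(N)+\gamma,\tag{3}$$
*where $(S,P)$ is a test, $\alpha_T,\beta,\beta'\ge0$ and $\gamma\in\mathbb R$.*

*Proof.* If $w$ satisfies (3) and matches $v$ at $(S,P)$, then $v$ satisfies (3). By Theorem 1, the condition is sufficient.

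Let $\mathcal C$ be closed, convex and transmitted, and let $v\notin\mathcal C$. For each test, consider the cone
$$K_{S,P}=\{u\in G(N):\ u(T)\ge0\text{ for all }T\in P,\ u(S)\le0,\ u(N)\le0\}.$$
Suppose that $v$ lies in the closure of $\mathcal C-K_{S,P}$ for every test. Then Lemma 1 applies, with games from $\mathcal C$, for every $\varepsilon>0$. So $v$ lies in the closure of $\psi(\mathcal C)=\mathcal C$, a contradiction.

Hence, for some test, $v$ is outside the closure of the convex set $\mathcal C-K_{S,P}$. There are then a linear functional $f$ and a number $\gamma$ with $f\le\gamma$ on that set and $f(v)>\gamma$. Since $K_{S,P}$ is a cone, $f\ge0$ on it. By Farkas' lemma,
$$f(u)=\sum_{T\in P}\alpha_Tu(T)-\beta u(S)-\beta'u(N)$$
with non-negative coefficients. We have found an inequality (3) that holds on $\mathcal C$ and fails at $v$. ∎

Theorems 2 and 3 of Fiestras-Janeiro et al. (2020) correspond to the inequalities $v(T)+v(T')\le v(T\cup T')$ and $v(T)\le v(S)$, both of the form (3).

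Finally, we give a criterion for arbitrary classes. For games $u,w$ and a player $i$, define two operations:

- $u\vee_iw$ equals $\max\{u,w\}$ on the coalitions containing $i$, and $\min\{u,w\}$ on the others;
- $u\wedge w$ equals $\max\{u,w\}$ on $N$, and $\min\{u,w\}$ on the other coalitions.

**Theorem 4.** *For any class $\mathcal C$, the following are equivalent: (i) $\mathcal C$ is transmitted; (ii) $\psi_2(\mathcal C)=\mathcal C$; (iii) $\mathcal C$ is closed under $\vee_1,\dots,\vee_n$ and $\wedge$.*

*Proof.* Clearly (i) implies (ii). The game $u\vee_iw$ arises when player $i$ alone chooses between $u$ and $w$. The game $u\wedge w$ arises when every player chooses a bit and the parity of the sum selects $u$ or $w$. So (ii) implies (iii).

Assume (iii), let $v\in\psi(\mathcal C)$, and choose $w_{S,P}\in\mathcal C$ matching $v$ at each test. Given $y\in(N\cup\{0\})^N$, consider the non-empty coalitions $S$ that contain every member of $\operatorname{Cyc}(y)$. Combine the corresponding games $w_{S,\operatorname{Cyc}(y)}$ by $\wedge$. The result $W(y)\in\mathcal C$ satisfies $W(y)(S)\le v(S)$ for each such $S$, and $W(y)(T)\ge v(T)$ for each $T\in\operatorname{Cyc}(y)$.

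Combine the games $W(y)$ by $\vee_n$ over the values of $y_n$, then by $\vee_{n-1}$ over those of $y_{n-1}$, and so on. We obtain a game $u\in\mathcal C$. For a non-empty $S$, the number $u(S)$ is an iterated maximum and minimum of $W(y)(S)$, with maxima exactly over the variables $y_i$, $i\in S$. Fixing these variables to form a cycle on $S$ gives $u(S)\ge v(S)$. Fixing the others at $0$ gives $u(S)\le v(S)$. Hence $v=u\in\mathcal C$. ∎

## 4 The number of strategies

By Theorem 4, every failure of inheritance has a counterexample of size two. The whole image $\psi(\mathcal C)$ is harder to reach. Let $\kappa(n)$ be the least $m$ such that $\psi_m(\mathcal C)=\psi(\mathcal C)$ for every class $\mathcal C\subset G(N)$.

**Theorem 5.** *For every $n\ge2$,*
$$\frac n{\ln2}-3<\kappa(n)\le\Big\lceil\frac n{\ln2}\Big\rceil+70.$$
*The lower bound already holds for a finite class of monotone convex games.*

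*Proof of the lower bound.* Let $v(U)=|U|^2$. For each non-empty $S\ne N$, let $w_S(U)=v(U)$ if $U\in\{\emptyset,S,N\}$, and $w_S(U)=v(U)+1$ otherwise. The marginal contributions of $v$ are at least $1$ and its second differences equal $2$. So each $w_S$ is monotone and convex.

Let $\mathcal C$ consist of these games. The game $w_S$ matches $v$ at all tests of the form $(S,P)$ or $(N,P)$. Hence $v\in\psi(\mathcal C)$.

Let $(X,V)$ be a representation of $v$ over $\mathcal C$ of size $m$, and let $\emptyset\ne S\ne N$. Every $x_S$ extends to a profile with $V(x)(S)\le v(S)$, and this forces $V(x)=w_S$. So $w_S$ occurs on a fraction at least $m^{-|N\setminus S|}$ of the profiles. Adding over the coalitions $S\ne N$ that contain player 1 gives
$$(1+1/m)^{n-1}-1\le1.$$
Since $\ln(1+1/m)\ge1/(m+1)$, we obtain $m\ge(n-1)/\ln2-1>n/\ln2-3$. ∎

For the upper bound we need a scheme that loses almost nothing against this count while also satisfying condition (a). It is constructed in the Appendix with Hall's theorem. Counting and matching arguments of this kind are standard in hat guessing problems (Butler et al. 2008; Adriaensen et al. 2026). The additional difficulty here is that a reply to $S$ must not complete the guaranteeing strategy of any coalition that meets $N\setminus S$.

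## 5 Two particular cases

The class used in Theorem 5 was designed for the lower bound. We now show that two standard classes also need linearly, or almost linearly, many strategies.

### 5.1 Airport games with strategies

An *airport game* (Littlechild and Owen 1973) is a cost game of the form $S\mapsto\max_{i\in S}d_i$, with all $d_i\ge0$. As we are dealing with costs, in this subsection maximum and minimum are interchanged in the definition of $\psi$.

**Theorem 6.** *A cost game $c$ has a representation over the airport games if and only if $c\ge0$ and*
$$c(S\cup T)\le\max\{c(S),c(T)\}\quad\text{for all disjoint }S,T.\tag{4}$$
*In that case it has one of size $n$. For some such $c$, every representation over the airport games gives each player at least $n-1$ strategies.*

*Proof.* Non-negativity is clearly necessary. If disjoint coalitions $S$ and $T$ both play optimally, each of their members has cost at most $\max\{c(S),c(T)\}$. This gives (4).

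Conversely, let each player point at a player, possibly himself. Put $d_i(x)=c(T)$ if $i\in T\in\operatorname{Cyc}(x)$, and $d_i(x)=\max_Uc(U)$ if $i$ is on no cycle. A non-empty coalition $S$ secures the cost $c(S)$ by forming a cycle. Suppose now that the players outside $S$ point at themselves. Either some member of $S$ is on no cycle, or $S$ is a disjoint union of cycles. In both cases its cost is at least $c(S)$, using (4) in the second.

Finally, let $c(S)=1$ if $|S|$ is odd and $c(S)=0$ otherwise. This game satisfies (4). In any representation, fix an optimal strategy for each pair. If those of two different pairs $\{i,j\}$ and $\{i,k\}$ agreed at $i$, then $\{i,j,k\}$ could secure cost $0$, which is false. Thus $|X_i|\ge n-1$ for every $i$. ∎

For $n=5$, the last game is the airline example of the Introduction. For any odd $n$ it has $c(N)=1$, whereas charges acceptable to all pairs add up to at most $0$. So, without a hypothesis such as the one in Theorem 5 of Fiestras-Janeiro et al. (2020), there may be no stable way to collect any positive part of the total cost.

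### 5.2 Non-negative balanced games with strategies

The next result applies to the non-negative balanced games and to the monotone convex games. It also applies to the non-negative additive games, that is, to ordinary strategic games with non-negative payoffs.

**Theorem 7.** *Let $\mathcal C$ consist of non-negative balanced games and contain all non-negative additive games.*

1. *Every non-negative superadditive game belongs to $\psi_n(\mathcal C)$.*
2. *There is an absolute constant $c_0>0$ such that, for all sufficiently large $n$, some non-negative superadditive game has no representation over $\mathcal C$ of size less than $c_0\,n/(\log n)^{12}$.*

*Proof of part 1.* Let $v$ be non-negative and superadditive, and hence monotone. Put $X_i=N$, and let $V(x)$ be the additive game that pays player $j$ the amount $v(\{i:x_i=j\})$. A non-empty coalition $S$ guarantees $v(S)$ if all its members name the same $j\in S$. If the players outside $S$ name themselves, then the payoff of $S$ is a sum of worths of disjoint subsets of $S$. This sum is at most $v(S)$. ∎

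Part 2 is proved in the Appendix.

## 6 Concluding remarks

We have characterized the classes transmitted by the maxmin procedure, with explicit inequalities when the class is invariant or is closed and convex. In the invariant case nothing survives except superadditivity inequalities. So an invariant hypothesis on the individual games $V(x)$ that admits the additive games cannot guarantee a non-empty core when $n\ge3$. One has to relate the games at different profiles, as the conditions of Fiestras-Janeiro et al. (2020) do.

All our results concern finite sets of pure strategies. We have not tried to optimize the additive constant in Theorem 5 or the exponent $12$ in Theorem 7. We do not know whether the logarithmic factor in the latter can be removed.

## Appendix

### Proof of the upper bound in Theorem 5

Put $m=\lceil n/\ln2\rceil+70$ and $\theta=n/m<\ln 2$. By Theorem 1 and Lemma 1, it suffices to construct a scheme with $m$ strategies per player. Let $X_i$ consist of the $n$ players, at whom $i$ may point, and of $m-n$ blank strategies, which draw no arrow.

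**Step 1: one cycle for each coalition.** For $T=\{s_1<\dots<s_t\}$ with $t\ge2$, put $h=\lceil t/2\rceil$ and let $\sigma_T$ be the cycle
$$s_1\to s_2\to\dots\to s_h\to s_t\to s_{t-1}\to\dots\to s_{h+1}\to s_1.$$
It has $\lceil t/2\rceil$ consecutive ascents followed by $\lfloor t/2\rfloor$ descents. For a singleton, $\sigma_T$ is the loop. Define
$$P(x)=\{T\ne\emptyset:\ x_i=\sigma_T(i)\text{ for all }i\in T\}.$$
The members of $P(x)$ are pairwise disjoint, and condition (a) holds.

These cycles were chosen for the following property. Given a sequence $i_1,i_2,\dots$ of distinct players, call $t$ *closing* if $i_1\to\dots\to i_t\to i_1$ is the cycle $\sigma_{\{i_1,\dots,i_t\}}$. Then *at most 12 values of $t$ are closing*.

To see this, let $d(t)$ be the number of ascents minus the number of descents in $i_1,\dots,i_t$. If $t\ge2$ is closing, adding the step $i_t\to i_1$ brings this difference to $0$ or $1$. Also $d(1)=0$. So $d(t)\in\{-1,0,1,2\}$ for every closing $t$. Up to the largest closing value, the sequence runs along some $\sigma_T$, and so it consists of at most three monotone runs. On each run $d$ is strictly monotone. Hence each of the four values is taken at most three times in that range.

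**Step 2: few cycles are nearly complete.** Fix $x\in X$. For a non-empty $Q\subset N$, let $b_Q(x)$ be the number of coalitions $T\supset Q$ with $x_i=\sigma_T(i)$ for all $i\in T\setminus Q$. We claim that
$$\sum_{|Q|=q}b_Q(x)\le\frac{12\,n^{2q-1}}{q!}.\tag{5}$$

Take a pair $(T,Q)$ counted on the left. Cutting $\sigma_T$ after each member of $Q$ leaves $q$ paths, each following the arrows of $x$. List them in cyclic order; there are $q$ choices for the first one. Such a list determines $(T,Q)$, and it is determined by the first player and the number of players of each path.

There are at most $n^q$ choices for the first players. The first $q-1$ sizes are positive and add up to at most $n-1$, which leaves $\binom{n-1}{q-1}$ choices. Given these data, concatenate the first $q-1$ paths. Then continue from the first player of the last path along the arrows of $x$, for as long as there is an arrow and no player is repeated. In the resulting sequence $|T|$ must be closing, so there are at most 12 choices for the last size. Therefore
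$$q\sum_{|Q|=q}b_Q(x)\le12\,n^q\binom{n-1}{q-1},$$
which gives (5).

**Step 3: random replies.** For a non-empty $R\subset N$, keep $x_{N\setminus R}$ fixed and choose $y\in X_R$ uniformly at random. Let $\varepsilon_R(x)$ be the probability that some member of $P(x_{N\setminus R},y)$ meets $R$. A union bound over the possible members $T$, grouped by $Q=T\cap R$, gives
$$\varepsilon_R(x)\le\sum_{\emptyset\ne Q\subset R}b_Q(x)\,m^{-|Q|}.\tag{6}$$
We also have
$$\varepsilon_R(x)\le\theta.\tag{7}$$

This follows from a form of Cayley's forest formula, which we prove for completeness. Let $D\le n$ be the number of players from which the fixed arrows lead into $R$, counting the members of $R$. We show by induction on $|R|$ that some directed cycle meets $R$ with probability exactly $D/m$. This is trivial for $R=\emptyset$.

Take $j\in R$, let $t$ of the $D$ players have their path end at $j$, and reveal $y_j$. There are three cases.

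- With probability $t/m$, a cycle closes.
- With probability $(D-t)/m$, player $j$ now leads to another member of $R$. We are left with the same problem for $R\setminus\{j\}$, with the same $D$.
- Otherwise $j$ can lie on no cycle. We are left with the problem for $R\setminus\{j\}$, with $D-t$ in place of $D$.

The total probability is
$$\frac tm+\frac{D-t}m\cdot\frac Dm+\Big(1-\frac Dm\Big)\frac{D-t}m=\frac Dm,$$
and (7) follows.

**Step 4: distinct replies.** A *demand* is a pair $(S,x_S)$ with $\emptyset\ne S\ne N$. A profile $x$ *serves* it if $x$ extends $x_S$ and every member of $P(x)$ is contained in $S$. By (7), every demand is served by some profile. Let each demand spread one unit of mass uniformly over the profiles that serve it.

For each $R$, a profile $x$ serves at most one demand with $S=N\setminus R$. From that demand it receives the mass
$$\frac{m^{-|R|}}{1-\varepsilon_R(x)}\le m^{-|R|}\Big(1+\frac{\varepsilon_R(x)}{1-\theta}\Big).$$
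Now $\sum_{R\ne\emptyset}m^{-|R|}=(1+1/m)^n-1\le e^\theta-1$. Moreover, by (6) and (5),
$$\sum_{R\ne\emptyset}m^{-|R|}\varepsilon_R(x)\le e^\theta\sum_{Q\ne\emptyset}b_Q(x)\,m^{-2|Q|}\le\frac{12\,e^\theta}{n}\big(e^{\theta^2}-1\big).$$
Since $n=\theta m$, the total mass at $x$ is at most
$$e^\theta-1+\frac1m\cdot\frac{12\,e^\theta}{1-\theta}\cdot\frac{e^{\theta^2}-1}{\theta}.$$
The coefficient of $1/m$ increases with $\theta$, and at $\theta=\ln2$ it is less than $24\cdot3.26\cdot0.89<70$. By the choice of $m$ and convexity, $e^\theta\le2^{1-70/m}\le2-70/m$. So no profile receives more than one unit.

It follows that any set of demands is served by at least as many profiles as it has members. By Hall's theorem, we can assign to each demand a profile that serves it, using no profile twice. Put $S(x)=S$ if $x$ is assigned to a demand $(S,x_S)$, and $S(x)=N$ otherwise. Then $(S(x),P(x))$ is always a test and condition (b) holds. ∎

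### Proof of part 2 of Theorem 7

Odd cycles of coalitions are a familiar obstruction to a non-empty core (see Le Breton et al. 1992). We show that, with few strategies, the maxmin strategies of the coalitions in some odd cycle can all be played at once. To find the cycle we adapt the closed-walk counting method of Janzer (2023, Lemma 2.2) to odd walks.

**Step 1: the game.** Put $k=\lceil\log_2n\rceil$, $\ell=2k+1$ and $r=4\ell^3$. For large $n$, Bertrand's postulate gives a prime $p>r$ with
$$\frac{n-1}{2r}\le p\le\frac{n-1}{r}.$$
Identify $rp$ players other than $n$ with the *points* $(i,z)\in\{1,\dots,r\}\times\mathbb F_p$, and call $i$ the *column* of the point. The $p^2$ *lines* are the sets $\{(i,\alpha i+\beta):1\le i\le r\}$ with $\alpha,\beta\in\mathbb F_p$. Two points in different columns lie on exactly one line, so distinct lines share at most one point.

Let $\nu(S)$ be the largest number of pairwise disjoint lines contained in $S$. This function is superadditive and $0\le\nu\le p$. Take its constant-sum extension, in the manner of von Neumann and Morgenstern:
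$$v(S)=\begin{cases}\nu(S)&\text{if }n\notin S,\\ p-\nu(N\setminus S)&\text{if }n\in S.\end{cases}$$
Then $v\ge0$. It is superadditive, because for disjoint $S,T$ with $n\in T$ the required inequality is $\nu(S)+\nu(N\setminus(S\cup T))\le\nu(N\setminus T)$.

Suppose that $(X,V)$ represents $v$ over $\mathcal C$ and has size $m\le p/r^3$. We will reach a contradiction. This suffices, since $p/r^3\ge(n-1)/(2r^4)$ and $r^4=O((\log n)^{12})$.

For every line $L$, fix $x^L\in X_L$ guaranteeing $v(L)=1$. Call lines $L_0,\dots,L_{2k}$, indexed modulo $\ell$, a *compatible cycle* if:

- consecutive lines are distinct, meet, and prescribe the same strategy to their common point;
- non-consecutive lines are disjoint.

**Step 2: there is no compatible cycle.** Suppose that there is one, and let $U$ be its union. Any other line has at most $\ell<r$ points in $U$. So $\nu(U)=k$ and $v(N\setminus U)=p-k$.

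Let $x$ be the profile in which each $L_j$ plays $x^{L_j}$ and $N\setminus U$ plays a maxmin strategy. Take $a$ in the core of $V(x)$. Since $V(x)$ is non-negative, so is $a$. Each point of $U$ lies on at most two of the lines, so
$$2a(U)\ge\sum_ja(L_j)\ge2k+1.$$
Also $a(N\setminus U)\ge p-k$. Hence $V(x)(N)=a(N)\ge p+\frac12>v(N)$, which is impossible.

**Step 3: a random walk on lines.** For each column, group the lines according to their point in that column and the strategy they prescribe to it. In all there are at most $rpm\le p^2/r^2$ groups. As long as some non-empty group has fewer than $r^2$ remaining lines, delete those lines from all groups. Each group causes at most one such deletion, so fewer than $p^2$ lines are deleted. We are left with a non-empty set $\Lambda$ of lines in which every non-empty group has at least $r^2$ members.

A *step* from $L\in\Lambda$ chooses a column uniformly, and then a uniform member of the group of $L$ for that column. Its transition matrix $A$ is an average of orthogonal projections. Hence $A$ is symmetric and positive semidefinite, and it has the eigenvalue $1$.

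A step from $L$ stays at $L$ with probability at most $1/r^2$. For any line $L'\ne L$, it lands on a line meeting $L'$ with probability at most $2/r$. Indeed, in all columns but at most one, the point of $L$ is not on $L'$, and only $r-1$ lines through such a point meet $L'$.

Write $h_j=\operatorname{tr}A^j$. We have $h_{2k}\ge1$ and $|\Lambda|\le p^2\le2^{2k}$. The power mean inequality for the eigenvalues gives
$$h_{2k+1}\ge h_{2k}\,\big(h_{2k}/|\Lambda|\big)^{1/(2k)}\ge h_{2k}/2.\tag{8}$$

**Step 4: there is a compatible cycle.** Give each sequence $(L_0,\dots,L_{2k})\in\Lambda^\ell$ the weight $\prod_jA(L_j,L_{j+1})$, with indices modulo $\ell$. The total weight is $h_{2k+1}$. Call an index $j$ *faulty* if $L_j=L_{j+1}$, or if $L_j$ meets some $L_{j+s}$ with $2\le s\le k$ and $L_{j+s}\ne L_{j+1}$.

For fixed $L_1,\dots,L_k$, a step from $L_1$ produces a line $L_0$ that makes $0$ faulty with probability at most $\delta=2k/r$. Let $F(L_0,L_1,M)$ be the total weight $\prod_{j=1}^kA(L_j,L_{j+1})$ of the walks from $L_1$ to $L_{k+1}=M$ for which $0$ is faulty. Then
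$$F(L_0,L_1,M)\le A^k(L_1,M),\qquad\sum_{L_0}A(L_1,L_0)\,F(L_0,L_1,M)\le\delta\,A^k(L_1,M).$$
By the Cauchy–Schwarz inequality, with all sums over $L_0,L_1,M$, the weight of the sequences in which $0$ is faulty is
$$\begin{aligned}
&\sum A(L_1,L_0)\,F(L_0,L_1,M)\,A^k(M,L_0)\\
&\quad\le\Big(\sum A(L_1,L_0)\,F(L_0,L_1,M)^2\Big)^{1/2}\Big(\sum A(L_1,L_0)\,A^k(M,L_0)^2\Big)^{1/2}\\
&\quad\le(\delta h_{2k})^{1/2}\,h_{2k}^{1/2}.
\end{aligned}$$
By cyclic symmetry, the sequences with some faulty index have weight at most
$$\ell\sqrt\delta\,h_{2k}=\tfrac12\sqrt{2k/\ell}\;h_{2k}<h_{2k}/2.$$
In view of (8), some sequence of positive weight has no faulty index.

In this sequence consecutive lines are distinct and share a group. So they meet, and they agree at their common point. Suppose that $L_j$ meets $L_{j+s}$ for some $j$ and some $2\le s\le k$, and take $s$ as small as possible. As $j$ is not faulty, $L_{j+s}=L_{j+1}$. If $s=2$, this makes $j+1$ faulty. If $s>2$, the lines $L_{j+1}$ and $L_{j+s}$ contradict the minimality of $s$. Thus non-consecutive lines are disjoint, and the sequence is a compatible cycle. This contradicts Step 2. ∎
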